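\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}

\title{Faces and Short Pivot Sequences for Network Flows\\ with Linear Interdependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum-cost flow problem on $n$ arcs with $p$ arbitrary linear side constraints, which includes the linear input dependence model of Kaul and Rumpf. They characterized the bases of their model and derived a generalized network simplex algorithm, whose worst-case number of pivots is exponential. We extend the characterization from bases to all faces and use it to prove that every feasible basis can be turned into an optimal one by $n^7p^{O(\log p)}$ simplex pivots, degenerate pivots included. The bound does not depend on the numerical data, and it is polynomial for up to $2^{O(\sqrt{\log n})}$ side constraints. Its dependence on $p$ can be made polynomial if and only if the monotone polynomial Hirsch conjecture holds. We also give a deterministic algorithm that finds a sequence of $n^72^{O(\sqrt p)}$ pivots, and that runs in polynomial time when $p=O(\log^2 n)$.
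\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure systems depend on one another: the capacity of a rail line or a pumping station may be limited by the electricity delivered to it. Lee et al.~2007 \cite{lee} modeled such relationships as network flows with binary side conditions. Kaul and Rumpf~2021 \cite{kr} studied a linear version, the \textit{linear input dependence model} (LIDM), in which the flow on a child arc is bounded by an affine function of the flow on a parent arc. Their main theorem describes each basis as a spanning forest together with a small nonsingular matrix. This gives a network simplex algorithm that takes $O(m+n+p^3)$ time per pivot for $m$ nodes, $n$ arcs and $p$ interdependencies. The theorem does not say how far apart two bases can be, and their worst-case estimate for the number of pivots is the exponential one for general linear programs (LPs).

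Related basis descriptions were given by Chen and Saigal~1977 \cite{chen} for general side constraints and by Calvete~2003 \cite{calvete} for equal flows. Much less is known about pivot counts. Without side constraints, Orlin~1997 \cite{orlin} gave a polynomial primal network simplex algorithm and Borgwardt et al.~2018 \cite{bdf} proved the Hirsch bound. For a single budget constraint, Holzhauser et al.~2017 \cite{hkt} obtained a pseudo-polynomial pivot bound. Diameter bounds in terms of subdeterminants, such as that of Bonifas et al.~2014 \cite{bonifas}, grow with the coefficients of the side constraints.

To our knowledge, the best published bounds that avoid this dependence are those for arbitrary LPs. Kalai and Kleitman~1992 \cite{kk} and Kalai~1992 \cite{kalai} proved quasi-polynomial bounds on the diameter and the monotone diameter, and Liu et al.~2026 \cite{lgy} recently refined the exponent for the diameter. These bounds are superpolynomial in $n$ even for $p=1$. Methods that leave the edges of the feasible region do better. Cohen and Megiddo~1994 \cite{cm} gave strongly polynomial algorithms for flow problems with a fixed number of side constraints, Natura~2026 \cite{natura} proved a polynomial bound on circuit diameters, and OpenAI gave a strongly polynomial LP algorithm in 2026 (see Li et al.~2026 \cite{ltf}). None of these three results bounds the number of simplex pivots.

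\paragraph{Motivation and contributions}

We show that the size of the network contributes only a fixed polynomial factor to the number of pivots needed. Theorem~\ref{thm:face} extends the Kaul--Rumpf characterization to faces of every dimension and to arbitrary side constraints, and shows that a $k$-dimensional face has at most $6(k+p)$ facets. Our main result, Theorem~\ref{thm:main}, deduces that an optimal basis can be reached from any feasible basis in fewer than
\[
	(1+n/p)^7\,H(10^5p)\;\le\; n^7p^{O(\log p)}
\]
pivots. Here $H(N)$ is the worst-case length of a shortest monotone path to an optimum in a polyhedron with $N$ facets. Proposition~\ref{prop:lower} shows that a factor $H(p^{\Omega(1)})$ is necessary, even for the LIDM. Theorem~\ref{thm:alg} is a constructive version with $n^72^{O(\sqrt p)}$ pivots.

Shortening a path through a face shared by two of its vertices is a classical idea, used by Larman~1970 \cite{larman}, by Kalai and Kleitman \cite{kk}, and in an abstract setting by Eisenbrand et al.~2010 \cite{ehrr}. We apply it to faces of all dimensions at once, using the averaging argument behind the bound of Johnson~1962 \cite{johnson} in coding theory.

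\paragraph{Structure of this paper}

Section~\ref{sec:model} states the model. Section~\ref{sec:structure} characterizes its faces and proves the main theorem and the lower bound. Section~\ref{sec:simplex} develops the algorithm, and Section~\ref{sec:conclusion} discusses what remains open. Two auxiliary estimates are proved in the appendices.

\section{Model Formulation}
\label{sec:model}

Let $G=(V,E)$ be a connected network with $m$ nodes, $n$ arcs, node-arc incidence matrix $\mathbf{\hat A}$, and capacities $\mathbf u\in[0,\infty]^n$. Let $\mathbf{\hat Q}$ be any real $p\times n$ matrix with $p\ge1$ (in asymptotic estimates we take $p\ge2$). Writing a prime for the transpose, we study the problem
\begin{align}
	\label{eqn:lp}
	\min\ \mathbf c'\mathbf x \quad\text{s.t.}\quad
	\underbrace{\begin{bmatrix}\mathbf{\hat A}&\mathbf 0\\ \mathbf{\hat Q}&\mathbf I\end{bmatrix}}_{\mathbf A}
	\begin{bmatrix}\mathbf x\\ \mathbf s\end{bmatrix}
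	=\begin{bmatrix}\mathbf b\\ \boldsymbol\beta\end{bmatrix},
	\qquad \mathbf 0\le\mathbf x\le\mathbf u,\qquad \mathbf s\ge\mathbf 0 .
\end{align}
We assume throughout that (\ref{eqn:lp}) has an optimal solution. An equality side constraint can be written as two inequalities. The LIDM is the special case in which each side constraint reads $x_f\le\alpha x_e+\beta$ for a parent $e$ and a child $f$, its right side is nonnegative for $x_e\in[0,u_e]$, and no arc occurs twice.

\section{Problem Structure and Faces}
\label{sec:structure}

In this section we first describe the faces of (\ref{eqn:lp}). We then prove a counting lemma that turns this description into a bound on the number of pivots.

\subsection{Terminology}

The matrix $\mathbf A$ has rank $m+p-1$, so a basis $(B,L,U)$ has
\[
	d:=n-m+1
\]
nonbasic variables, those in $L$ at their lower bounds and those in $U$ at their upper bounds. A \textit{pivot} from a feasible basis selects a variable of $L$ with negative reduced cost or a variable of $U$ with positive reduced cost. It moves this variable as far as feasibility allows, and makes a blocking variable nonbasic. The step may have length zero, and the blocking variable may be the entering one. A feasible basis is \textit{optimal} if no variable can be selected. An arc is \textit{independent} if it occurs in no side constraint.

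A $k$-dimensional polyhedron is \textit{simple} if it has a vertex and each vertex lies on exactly $k$ facets. Its faces are then also simple. For a vertex $v$ let $Z(v)$ be the set of facets containing it. The smallest face containing two vertices $v$ and $\bar v$ has dimension
\[
	\delta(v,\bar v):=k-|Z(v)\cap Z(\bar v)|.
\]
A path of edges is \textit{descending} if the cost strictly decreases along each edge. If the cost is bounded below, every nonoptimal vertex has a cheaper neighbor.

Let $H(N)$ be the least integer with the following property: in every simple polyhedron with at most $N$ facets, and for every linear cost bounded below on it, each vertex is joined to an optimal vertex by a descending path with at most $H(N)$ vertices. By the \textit{monotone polynomial Hirsch conjecture} we mean the assertion that $H$ is polynomially bounded. The argument of Kalai and Kleitman \cite{kk,kalai} gives
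\begin{align}
	\label{eqn:kk} H(N)\le(2N+2)^{\lceil\log_2N\rceil}.
\end{align}
Since we do not assume that the cost is generic, we include a proof in Appendix~\ref{app:kk}.

Degeneracy is removed by the standard perturbation of Charnes~1952 \cite{charnes}.

\begin{observation}
\label{obs:perturb}
Given a feasible basis of (\ref{eqn:lp}), the bounds on the variables can be relaxed so that the feasible region becomes a simple $d$-dimensional polyhedron $P$ with the following properties. The cost is bounded below on $P$. The bounds tight at any vertex define a feasible basis of (\ref{eqn:lp}), and the given basis arises in this way. Descending edges between vertices correspond to pivots, and optimal vertices to optimal bases. For rational data $P$ can be computed in polynomial time.
\end{observation}

\begin{proof}
Parametrize the solutions of the equations by $\mathbf z\in\mathbb R^d$, and write the finite bounds as $\mathbf a_i'\mathbf z\ge\gamma_i$ for $i=1,\dots,N_0$. Bases correspond to sets of $d$ bounds with linearly independent normals. List the bounds of the given basis last, and replace each $\gamma_i$ by $\gamma_i-\epsilon^i$. The recession cone does not change.

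At the point defined by any basis, the slack of each remaining bound is a nonzero polynomial in $\epsilon$ whose constant term is the original slack. Choose $\epsilon>0$ so small that each such polynomial has the sign of its lowest-order nonzero coefficient. For rational data polynomially many bits suffice, by Cramer's rule. Then $P$ is simple and its vertices give feasible bases. For the given basis the slack of bound $i$ is a nonnegative constant plus $\epsilon^i$ plus higher-order terms, so this basis gives a vertex.

Edge directions and reduced costs do not depend on $\epsilon$. Hence optimal vertices give optimal bases, and a descending edge releases a variable that may be selected in a pivot. The two original basic solutions belonging to the ends of the edge are feasible and differ by a nonnegative multiple of its direction. The newly tight bound prevents any further movement, so its variable is blocking.
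\end{proof}

\subsection{Face Characterization}

A face is obtained by fixing some variables at their bounds. Let $K$ be the set of variables that remain free, and let $\mathbf A_K$ be the corresponding submatrix of $\mathbf A$. Choose a maximal forest $F$ among the independent arcs in $K$, let $T_1,\dots,T_\tau$ be the components of $(V,F)$, and put $S=K\setminus F$.

Define a matrix $\mathbf D_K$ with columns indexed by $S$ and with $\tau-1+p$ rows. For $h<\tau$, row $h$ is the sum of the rows of $\mathbf A_S$ belonging to the nodes of $T_h$. The last $p$ rows are the side constraint rows of $\mathbf A_S$.

\begin{theorem}
\label{thm:face}
Let $K$ be any set of variables and let $k=\dim\ker\mathbf A_K$.
\begin{enumerate}
	\item[(i)] We have $k=|S|-\rank\mathbf D_K$, and $K$ contains a basis if and only if $\mathbf D_K$ has full row rank.
	\item[(ii)] Fix the variables outside $K$ at values for which the problem remains feasible. Then at most $6(k+p)$ of the bounds on the variables in $K$, together with the equations, imply all of the others. This holds for any numerical values of the bounds.
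\end{enumerate}
In particular, every $k$-dimensional face of $P$ has at most $6(k+p)$ facets.
\end{theorem}

\begin{proof}
(i) The arcs of $F$ occur in no side constraint. A vector on $S$ therefore extends to an element of $\ker\mathbf A_K$ exactly when it satisfies the homogeneous side constraints and has zero net outflow from each tree. The extension is unique because $F$ is a forest, and the condition for $T_\tau$ follows from those for the other trees. Thus $\ker\mathbf A_K\cong\ker\mathbf D_K$. It follows that $\rank\mathbf A_K=m-\tau+\rank\mathbf D_K$, which equals $m+p-1$ exactly when $\mathbf D_K$ has full row rank.

(ii) Let $\nu$ be the dimension of the space of circulations on the arcs of $K$, and let $p_0$ be the number of slack variables outside $K$. The space $\ker\mathbf A_K$ is isomorphic to the space of those circulations that satisfy $p_0$ linear equations, so $\nu\le k+p_0$.

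Ignore directions in the graph formed by the arcs of $K$, and repeatedly delete nodes of degree at most one. Circulations vanish on the deleted arcs, so the flows on these arcs are constant and their bounds are redundant. Each remaining component is a cycle or a subdivision of a multigraph of minimum degree at least three. Call such a cycle, or the path replacing an edge of such a multigraph, a \textit{chain}. A multigraph of this kind with $e$ edges has at most $2e/3$ nodes, so its cycle space has dimension greater than $e/3$. Hence there are at most $3\nu$ chains.

A circulation takes the same value, up to sign, on all arcs of a chain. The bounds on a chain thus confine a single parameter to an interval, and two of them suffice. Including the free slack variables, we need at most $6\nu+p-p_0\le6(k+p)$ bounds.

Finally, a $k$-dimensional face of $P$ is defined by $d-k$ tight bounds with independent normals, so its free variables satisfy $\dim\ker\mathbf A_K=k$.
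\end{proof}

For $k=0$, part (i) says that $K$ is a basis if and only if $\mathbf D_K$ is square and nonsingular. In that case $S$ contains no independent arc, since its column would be zero, and so $\tau=r-p+1$ where $r=|S|$ counts the interdependent basic variables. For the LIDM this is the basis characterization of Kaul and Rumpf \cite[Theorem~1]{kr}, and the proof of (i) is their argument. Part (ii) is the additional information that we will use.

\subsection{Overlapping Vertices}

By Theorem~\ref{thm:face}, two vertices drawn independently from any distribution on a large face share a constant fraction of their facets on average. The next lemma shows that a long sequence of vertices must then contain two that are far apart in the sequence but lie in a small common face. For the rest of the paper put
\[
	k_0:=10^4p .
\]

\begin{lemma}
\label{lemma:overlap}
Let $v_0,\dots,v_q$ be vertices of a face $R$ of $P$ of dimension $k\ge1$, and write $\delta_{ij}=\delta(v_i,v_j)$. Let $1\le g_0\le\dots\le g_{k-1}$, and suppose that
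\begin{align}
	\label{eqn:spread} |i-j|+1\le g_{\delta_{ij}}\qquad\text{whenever }\delta_{ij}<k .
\end{align}
\begin{enumerate}
	\item[(a)] We have $q+1\le \dfrac{12(k+p)}{k^2}\,(g_0+\dots+g_{k-1})$.
	\item[(b)] If $k\ge k_0$ and $g_t\le C(1+t/p)^7$ for all $t<k$, then $q+1\le C(1+k/p)^7$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ and $j$ be independent random indices with a common distribution. For a facet $f$ of $R$ let $\mu_f=\Pr[v_i\in f]$. These probabilities sum to $k$, and there are at most $6(k+p)$ of them. By the Cauchy--Schwarz inequality,
\begin{align}
	\label{eqn:johnson} \mathbb E[k-\delta_{ij}]=\sum_f\mu_f^2\ge\frac{k^2}{6(k+p)} .
\end{align}

(a) Take the uniform distribution. For $t<k$, the event $\delta_{ij}\le t$ implies $|i-j|\le g_t-1$, so its probability is at most $2g_t/(q+1)$. Since $\mathbb E[k-\delta_{ij}]=\sum_{t=0}^{k-1}\Pr[\delta_{ij}\le t]$, the claim follows from (\ref{eqn:johnson}).

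(b) Let $X$ and $Y$ be independent with density proportional to $(x(1-x))^{-4/7}$ on $(0,1)$. Appendix~\ref{app:beta} shows that
\begin{align}
	\label{eqn:beta} \mathbb E\,|X-Y|^{1/7}>0.8334 .
\end{align}
Take $i=\lfloor(q+1)X\rfloor$ and $j=\lfloor(q+1)Y\rfloor$, and suppose that $q+1>C(1+k/p)^7$. If $\delta_{ij}<k$, then
\[
	C(1+k/p)^7|X-Y|\le(q+1)|X-Y|\le|i-j|+1\le C(1+\delta_{ij}/p)^7 .
\]
Thus $\delta_{ij}+p\ge(k+p)|X-Y|^{1/7}$, and this also holds when $\delta_{ij}=k$. Taking expectations gives $\mathbb E[k-\delta_{ij}]\le0.1666\,(k+p)$. Together with (\ref{eqn:johnson}) this yields
\[
	1\le0.9996\,(1+p/k)^2\le0.9996\cdot1.0001^2<1,
\]
a contradiction.
\end{proof}

\subsection{Distance to an Optimal Basis}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
From every feasible basis of (\ref{eqn:lp}), an optimal basis can be reached in fewer than
\[
	\Bigl(1+\frac{n-m+1}{p}\Bigr)^{7}H(10^5p)\;\le\;n^7p^{O(\log p)}
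\]
pivots.
\end{theorem}

\begin{proof}
Put $C=H(10^5p)$ and $g_k=C(1+k/p)^7$. We prove by induction on $k$ that in every $k$-dimensional face $R$ of $P$, each vertex $v$ is joined to a cheapest vertex of $R$ by a descending path in $R$ with at most $g_k$ vertices. The theorem then follows from the case $R=P$, Observation~\ref{obs:perturb}, and (\ref{eqn:kk}).

If $k<k_0$, then $R$ has at most $6(k_0+p)\le10^5p$ facets, and the claim follows from the definition of $H$.

Let $k\ge k_0$, and let $q$ be the least number of edges in a path of the required kind. For $0\le j\le q$, let $v_j$ be a cheapest vertex among those reachable from $v$ by at most $j$ descending edges of $R$. For $j<q$ the vertex $v_j$ is not optimal in $R$, so it has a cheaper neighbor in $R$. The costs of $v_0,\dots,v_q$ therefore strictly decrease. In particular, no vertex at least as cheap as $v_j$ can be reached in fewer than $j$ steps.

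Suppose that $i<j$ and $t=\delta(v_i,v_j)<k$. Apply the induction hypothesis to the smallest face containing $v_i$ and $v_j$. It gives a descending path with at most $g_t-1$ edges from $v_i$ to a vertex at least as cheap as $v_j$. Hence $j\le i+g_t-1$. This is condition (\ref{eqn:spread}), and Lemma~\ref{lemma:overlap}(b) gives $q+1\le g_k$.
\end{proof}

Every vertex of the feasible region of (\ref{eqn:lp}) is the unique optimum for some cost vector, and a pivot either stays at a vertex or follows an edge. This gives the following consequence.

\begin{corollary}
The graph of a network flow polyhedron with $n$ arcs, intersected with any $p$ halfspaces, has diameter at most $n^7p^{O(\log p)}$.
\end{corollary}

The function $H$ cannot be avoided in Theorem~\ref{thm:main}, even for parent/child constraints. The construction below is in the spirit of the reductions from linear programming to flow problems by Itai~1978 \cite{itai}.

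\begin{proposition}
\label{prop:lower}
For every $N\ge2$ there is an instance of the \textup{LIDM} with $p\le N^2$ and $n\le5N^2$, and a feasible basis from which at least $H(N)-1$ pivots are needed to reach an optimal basis.
\end{proposition}

\begin{proof}
Choose a polyhedron $R=\{\mathbf z\in\mathbb R^k:\sum_ja_{ij}z_j\ge\gamma_i,\ i=1,\dots,N\}$, a cost, and a starting vertex that attain $H(N)$. Here $1\le k\le N$. After translating and scaling, all vertices of $R$ lie in $(0,1)^k$.

For each $j$ create a directed cycle of arcs $e_{1j},\dots,e_{Nj}$ with unit capacities and zero supplies, and call its flow $z_j$. For each $i$ create two nodes, joined by parallel arcs $f_{i1},\dots,f_{ik}$ and one reverse arc $r_i$, all uncapacitated. Give the tail of the parallel arcs supply $\gamma_i+\sum_j|a_{ij}|$, and give their head the opposite supply. Impose the interdependencies
\[
	x_{f_{ij}}\le a_{ij}x_{e_{ij}}+|a_{ij}| ,
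\]
and connect the network by a spanning tree of zero-capacity arcs. There are $kN$ interdependencies and at most $3kN+3N\le5N^2$ arcs.

On the face where all slack variables vanish we have $x_{r_i}=\sum_ja_{ij}z_j-\gamma_i$, so this face is affinely isomorphic to $R\cap[0,1]^k$. Use the given cost of $\mathbf z$ plus $M$ times the sum of the slack variables, which is linear in the flows up to a constant. For large $M$, every vertex outside the face costs more than every vertex in it. A pivot sequence from the starting vertex therefore stays in the face. The cost does not decrease along any unbounded edge of $R$, so the sequence visits only vertices of $R$. Its nondegenerate pivots form a descending path to an optimum of $R$.
\end{proof}

Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} show that the LIDM admits a pivot bound polynomial in $n$ and $p$ if and only if $H$ is polynomially bounded. Likewise, it admits a bound $n^{O(1)}p^{o(\log p)}$ if and only if $H(N)=N^{o(\log N)}$.

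\section{Modified Network Simplex}
\label{sec:simplex}

The proof of Theorem~\ref{thm:main} gives no efficient way to find the vertices $v_j$. In this section we replace them by vertices on a path of the parametric simplex method of Gass and Saaty~1955 \cite{gs}. Such paths can be exponentially long \cite{murty}, but they can be searched by bisection. We assume rational data, and ``polynomial'' means polynomial in the input length.

\subsection{Parametric Vertex Calculation}

\begin{lemma}
\label{lemma:param}
There are an integer $\Lambda$ of polynomial length and vertices $v_R(\ell)\in R$, for all nonempty faces $R$ of $P$ and all integers $0\le\ell\le\Lambda$, each computable in polynomial time, such that:
\begin{enumerate}
	\item[(i)] $v_P(0)$ is the vertex of the given basis, and $v_P(\Lambda)$ is optimal;
	\item[(ii)] $v_R(\ell+1)$ is either $v_R(\ell)$ or a strictly cheaper neighbor of it;
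	\item[(iii)] if a face $\bar R\subseteq R$ contains $v_R(\ell)$, then $v_{\bar R}(\ell)=v_R(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates of Observation~\ref{obs:perturb}, and let $\mathbf{\bar c}$ be the cost vector in these coordinates. For $\eta>0$, the vector $\mathbf w=\sum_{j=1}^d\eta^j\mathbf a_{N_0-d+j}$ defines a cost that is uniquely minimized on $P$ at the given vertex.

For each edge of $P$, bounded or not, choose a direction vector $\mathbf y$. For each two-dimensional face choose a nonzero vector $\mathbf y$ parallel to it with $\mathbf{\bar c}'\mathbf y=0$. By Cramer's rule these vectors can be taken to have polynomial encoding length. Each $\mathbf w'\mathbf y$ is a nonzero polynomial in $\eta$, since the last $d$ normals span $\mathbb R^d$. A sufficiently small $\eta$ of polynomial length therefore makes all of these numbers nonzero. Consequently $\mathbf w+t\mathbf{\bar c}$ is never constant on a two-dimensional face.

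Call $t$ \textit{critical} if $\mathbf w+t\mathbf{\bar c}$ is constant on some edge. Critical values are nonzero rationals whose numerators and denominators are at most $2^\zeta$ in absolute value, for a computable, polynomially bounded integer $\zeta$. Put
\[
	t_\ell=(2\ell+1)\,2^{-2\zeta-2},\qquad \Lambda=2^{3\zeta+1}.
\]
No $t_\ell$ is critical, at most one critical value lies between $t_\ell$ and $t_{\ell+1}$, and none lies in $[0,t_0]$ or $[t_\Lambda,\infty)$.

For $t\ge0$ the cost $\mathbf w+t\mathbf{\bar c}$ is bounded below on $R$. On any interval free of critical values its minimizer is a single fixed vertex. Let $v_R(\ell)$ be the minimizer for $t=t_\ell$, which can be found in polynomial time \cite{khachiyan}. Properties (i) and (iii) follow at once.

If $v_R(\ell)\ne v_R(\ell+1)$, then both vertices are optimal at the critical value between $t_\ell$ and $t_{\ell+1}$. The optimal face there has dimension at most one, so they are adjacent. Their difference $\mathbf y=v_R(\ell+1)-v_R(\ell)$ satisfies $(\mathbf w+t_\ell\mathbf{\bar c})'\mathbf y>0>(\mathbf w+t_{\ell+1}\mathbf{\bar c})'\mathbf y$, so $\mathbf{\bar c}'\mathbf y<0$. This proves (ii).
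\end{proof}

\subsection{Choosing the Changes of Basis}

We assign to each dimension $k$ a budget $g_k$ for the number of vertices in a path. Put $\rho_k=12(k+p)/k^2$ and $C=k_0^{12}\,2^{\lceil16\sqrt p\,\rceil}$, and define
\[
	g_0=1,\qquad
	g_k=\begin{cases}\rho_k\,(g_0+\dots+g_{k-1})&\text{if }1\le k<k_0,\\ C(1+k/p)^7&\text{if }k\ge k_0,\end{cases}
	\qquad h_k=\lfloor g_k\rfloor-1 .
\]

\begin{observation}
\label{obs:budget}
The sequence $g_k$ is nondecreasing, and $g_k\le C(1+k/p)^7$ for all $k$.
\end{observation}

\begin{proof}
For $k<k_0$, the product formula $\prod_{i\ge1}(1+x^2/i^2)=\sinh(\pi x)/(\pi x)$ gives
\[
	g_0+\dots+g_k=\prod_{i=1}^k(1+\rho_i)\le\prod_{i=1}^k\Bigl(1+\frac1i\Bigr)^{12}\Bigl(1+\frac{12p}{i^2}\Bigr)\le k_0^{12}e^{\pi\sqrt{12p}}\le C .
\]
It remains to check monotonicity below $k_0$. We have $g_1=12(1+p)\ge g_0$, and for $1\le k\le k_0-2$,
\[
	\frac{g_{k+1}}{g_k}=\frac{\rho_{k+1}}{\rho_k}(1+\rho_k)\ge\frac{1+12/k}{(1+1/k)^2}\ge1. \qedhere
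\]
\end{proof}

The procedure $\textsc{Route}(R,\ell^-,\ell^+)$ takes a face $R$ of dimension $k$ and indices $\ell^-\le\ell^+$, and returns a path from $v_R(\ell^-)$ to $v_R(\ell^+)$. If $k=0$ it returns the single vertex. Otherwise it works in two stages.

\paragraph{Search}
Start with $\ell_0=\ell^-$. In round $j=0,1,\dots$ the indices $\ell_0<\dots<\ell_j\le\ell^+$ have been chosen. Say that $\ell\in[\ell_j,\ell^+]$ is \textit{covered by} $i\le j$ if
\[
	t:=\delta\bigl(v_R(\ell_i),v_R(\ell)\bigr)<k\qquad\text{and}\qquad i+h_t\le j .
\]
Since $h_0=0$, the index $\ell_j$ is covered by $j$. If $\ell^+$ is covered, stop the search. Otherwise bisect the interval $[\ell_j,\ell^+]$, always keeping a covered left end and an uncovered right end, until the two ends are consecutive. Let $\ell_{j+1}$ be the right end, and record an $i$ that covers $\ell_{j+1}-1$. This step does not require the covered indices to form an interval.

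\paragraph{Assembly}
Suppose that $\ell$ is covered by $i$, and let $\bar R$ be the smallest face containing $v_R(\ell_i)$ and $v_R(\ell)$. The \textit{jump} from $\ell_i$ to $\ell$ is the path $\textsc{Route}(\bar R,\ell_i,\ell)$.

The path to $\ell_0$ is a single vertex. The path to $\ell_{j+1}$ consists of the path to $\ell_i$ for the recorded $i$, the jump from $\ell_i$ to $\ell_{j+1}-1$, and the edge from $v_R(\ell_{j+1}-1)$ to $v_R(\ell_{j+1})$. Return the path to $\ell_i$ followed by the jump to $\ell^+$, where $i$ covers $\ell^+$ in the last round. Only the jumps that occur in the returned path are computed.

\begin{proposition}
\label{prop:route}
The procedure $\textsc{Route}(R,\ell^-,\ell^+)$ returns a descending path in $R$ from $v_R(\ell^-)$ to $v_R(\ell^+)$ with at most $h_k$ edges. Its search has at most $g_k$ rounds.
\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=0$ being clear. The search ends because the indices $\ell_j$ increase. Suppose that it ends in round $q$, and put $v_j=v_R(\ell_j)$.

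Let $i\le j<q$ and $t=\delta(v_i,v_{j+1})<k$. The index $\ell_{j+1}$ was uncovered in round $j$, so $i+h_t\ge j+1$. Thus $(j+1-i)+1\le g_t$, and $v_0,\dots,v_q$ satisfy (\ref{eqn:spread}). Apply Lemma~\ref{lemma:overlap} with Observation~\ref{obs:budget}, using part (a) if $k<k_0$ and part (b) otherwise. In both cases we obtain $q+1\le g_k$.

By Lemma~\ref{lemma:param}(iii), a jump from $\ell_i$ to $\ell$ begins at $v_R(\ell_i)$ and ends at $v_R(\ell)$. It lies in a face of dimension $t<k$, so by induction it is descending and has at most $h_t$ edges. The vertices $v_R(\ell_{j+1}-1)$ and $v_R(\ell_{j+1})$ differ, since only one of the two indices was covered. By Lemma~\ref{lemma:param}(ii) they are joined by a descending edge.

Induction on $j$ now shows that the path to $\ell_{j+1}$ has at most $i+h_t+1\le j+1$ edges. In the same way the returned path has at most $q\le h_k$ edges.
\end{proof}

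\subsection{Computational Complexity}

\begin{theorem}
\label{thm:alg}
Given a rational instance of (\ref{eqn:lp}) and any feasible basis, a deterministic algorithm finds a sequence of at most
\[
	\Bigl(1+\frac{n-m+1}{p}\Bigr)^{7}\,2^{O(\sqrt p)}
\]
pivots that ends at an optimal basis. Its running time is $2^{O(\sqrt p)}$ times a polynomial in the input length whose degree does not depend on $p$.
\end{theorem}

\begin{proof}
Run $\textsc{Route}(P,0,\Lambda)$. By Observation~\ref{obs:perturb}, Lemma~\ref{lemma:param}(i) and Proposition~\ref{prop:route}, this gives fewer than $g_d$ pivots ending at an optimal basis. By Observation~\ref{obs:budget} we have $g_d\le C(1+d/p)^7$, and $C=2^{O(\sqrt p)}$.

A call that makes $e+1$ recursive calls contributes $e$ edges of its own to the output. The recursion tree therefore has at most $g_d$ leaves. Its depth is at most $d$, so there are at most $(d+1)g_d$ calls. Each call has at most $g_d$ rounds, and each round has $O(\log\Lambda)$ bisection steps. Each step computes one vertex $v_R(\ell)$ and compares it with at most $g_d$ others. The total time is $g_d^3$ times a polynomial.
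\end{proof}

Table~\ref{table:bounds} compares these bounds with earlier ones. For the LIDM, each selected pivot can be carried out by the change of basis procedure of \cite{kr}. Selecting the pivots requires auxiliary LPs, however, and our constants are large. Theorem~\ref{thm:alg} is a worst-case guarantee for pivoting and does not give a faster way to compute an optimal flow.

\begin{table}[h]
	\centering
	\begin{tabular}{l l l}
		\hline \textbf{Source} & \textbf{Side Constraints} & \textbf{Pivots} \\
		\hline Orlin \cite{orlin} & none & polynomial \\
		Holzhauser et al.~\cite{hkt} & one budget & pseudo-polynomial \\
		Kaul and Rumpf \cite{kr} & $p$ parent/child pairs & exponential \\
		Hansen and Zwick \cite{hz} (randomized) & $p$ arbitrary & $2^{O(\sqrt{n+p})}$ \\
		Kalai and Kleitman \cite{kk,kalai} & $p$ arbitrary & $(n+p)^{O(\log n)}$ \\
		Theorem~\ref{thm:main} (existence) & $p$ arbitrary & $n^7p^{O(\log p)}$ \\
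		Theorem~\ref{thm:alg} (deterministic algorithm) & $p$ arbitrary & $n^72^{O(\sqrt p)}$ \\
		\hline
	\end{tabular}
	\caption{Upper bounds on the number of pivots for a network with $n$ arcs.}
	\label{table:bounds}
\end{table}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The basis characterization of Kaul and Rumpf shows that each pivot is cheap when there are few interdependencies. Extending it to all faces shows that few pivots are needed as well. Polynomially many suffice for $p\le2^{O(\sqrt{\log n})}$, and they can be found in polynomial time for $p=O(\log^2n)$. Any improvement of the general bound (\ref{eqn:kk}) carries over through Theorem~\ref{thm:main}.

Two gaps remain. We have not shown that sequences as short as those of Theorem~\ref{thm:main} can be found in time $p^{O(\log p)}$ times a polynomial. We also do not expect the exponent $7$ to be optimal, and it would be interesting to know whether $O(n)$ pivots suffice for each fixed $p$.

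\appendix

\section{A Beta Integral}
\label{app:beta}

In this appendix we prove (\ref{eqn:beta}). The distribution used there is the classical extremal one for mean powers of distances on an interval \cite{ps}, although we do not need its extremality. For $a,\gamma>0$, Selberg's integral \cite{selberg} in two variables states that
\[
	\int_0^1\!\!\int_0^1\bigl(x(1-x)y(1-y)\bigr)^{a-1}|x-y|^{2\gamma}\,dx\,dy
	=\frac{\Gamma(a)^2\,\Gamma(a+\gamma)^2\,\Gamma(1+2\gamma)}{\Gamma(2a+\gamma)\,\Gamma(2a+2\gamma)\,\Gamma(1+\gamma)} .
\]
Take $a=3/7$ and $\gamma=1/14$, and divide by the normalizing constant $\Gamma(a)^4/\Gamma(2a)^2$. The duplication formula and Euler's product for $\Gamma$ give
\[
	\mathbb E\,|X-Y|^{1/7}=4^{-1/7}\,\frac{\Gamma(8/7)\,\Gamma(13/14)}{\Gamma(15/14)}
	=4^{-1/7}\prod_{j\ge1}\Bigl(1+\frac1{98j^2+7j-1}\Bigr).
\]
For $j\ge4$ we have $98j^2+7j-1\le98(j-\frac37)(j+\frac47)$, and the reciprocals of the right side telescope to $1/350$. The product is therefore at least
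\[
	1+\tfrac1{104}+\tfrac1{405}+\tfrac1{902}+\tfrac1{350}>1.016 .
\]
Since $1.2191^7>4$, the expectation exceeds $1.016/1.2191>0.8334$.

\section{The Kalai--Kleitman Bound for Descending Paths}
\label{app:kk}

In this appendix we prove (\ref{eqn:kk}), following \cite{kk,kalai}. Let $R$ be a simple $k$-dimensional polyhedron with a cost bounded below. For a vertex $v$, let $\lambda(v)$ be the least number of edges in a descending path from $v$ to an optimum. Let $\Phi_j(v)$ be the set of facets met by descending paths from $v$ with at most $j$ edges. Put $f(k,r)=2^r\binom{k+r}{r}$, so that $f(k,r)=2f(k,r-1)+f(k-1,r)$. We claim that for every integer $r\ge0$,
\[
	0\le j\le\lambda(v)\ \text{ and }\ |\Phi_j(v)|\le2^r\quad\Longrightarrow\quad j+1\le f(k,r).
\]

We use induction on $k+r$. If $k=0$ or $r=0$ then $j=0$, since two distinct vertices meet at least two facets. Otherwise put $a=f(k,r-1)$. We may assume that $j\ge2a$.

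Let $\bar v$ be a cheapest vertex reachable from $v$ in at most $j-a$ descending steps. Both $\lambda(v)$ and $\lambda(\bar v)$ are at least $a$, so by induction both $\Phi_a(v)$ and $\Phi_a(\bar v)$ have more than $2^{r-1}$ elements. They are subsets of $\Phi_j(v)$ and hence share a facet $\bar R$. This facet contains a vertex $z$ reachable from $v$ in at most $a$ steps, and a vertex at least as cheap as $\bar v$.

No vertex that cheap can be reached from $v$ in fewer than $j-a$ steps, since it would be nonoptimal and one more step would contradict the choice of $\bar v$. Every descending path in $\bar R$ from $z$ to an optimum of $\bar R$ therefore has at least $j-2a$ edges. The facets of $\bar R$ met within $j-2a$ steps from $z$ come from distinct members of $\Phi_j(v)$. Induction gives $j-2a+1\le f(k-1,r)$, which proves the claim.

If $R$ has at most $N$ facets, take $j=\lambda(v)$ and $r=\lceil\log_2N\rceil$. Since $k\le N$ and $\binom{k+r}{r}\le(k+1)^r$, this gives (\ref{eqn:kk}).

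\end{document}
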